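\documentclass[a4paper]{amsart}
\usepackage{mathtools,amssymb}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\T{^{\mathsf{T}}}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Poi}{Poi}

\newtheorem{prop}{Proposition}
\newtheorem*{thm}{Theorem}

\title[Shortest Representations of Cone Median Sets]{Shortest Finite
Representations of Cone Median Sets for Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A cone quantile set of $N$ points in $\R^d$ is an intersection of finitely
many halfspaces, which L\"ohne and Wei\ss ing read off a solution of a vector
linear program. We determine how far this representation can be shortened for
a sample from a nondegenerate normal distribution. The dimension $d\ge2$, a
line-free polyhedral order cone with non-empty interior and a level $p\ge1/2$
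are fixed, and $Np\notin\Z$. The smallest solution of the program has expected
size of order $N^{d-1}$. For $p=1/2$, the expected number of halfspaces in a
shortest representation has exact order $(\log N)^{d-1}$. For $p>1/2$ it is
bounded.

\smallskip\noindent
\textbf{Key words and phrases:} multivariate quantiles, vector linear
programming, random polyhedra, concave majorant
\end{abstract}
\maketitle

\noindent
Consider data points $x^1,\dots,x^N\in\R^d$, $d\ge2$, a line-free polyhedral
convex cone $C\subseteq\R^d$ with an interior point $c$, and a level
$p\in(0,1)$ with $Np\notin\Z$. Put $n\coloneqq\lfloor Np\rfloor$ and write
$q(w)$ for the $(n+1)$-th smallest of the numbers $w\T x^i$. Let $C^+$ be the
dual cone of $C$ and $B^+\coloneqq\{w\in C^+\mid w\T c=1\}$. The \emph{lower
$C$-quantile} of Hamel and Kostner \cite{HK18} is
\[
  Q\coloneqq\{z\in\R^d\mid w\T z\ge q(w)\text{ for all }w\in B^+\}.
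\]
For $p=1/2$ we call it the \emph{cone median set}.

L\"ohne and Wei\ss ing \cite{LW} obtain $Q$ from a dual vector linear program
whose extended image is, up to the choice of coordinates, the epigraph of
\begin{equation}\label{eq:phi}
  \phi(w)\coloneqq\min_{t\in\R}\Bigl(tN(1-p)+\sum_{i=1}^N(w\T x^i-t)^+\Bigr),
  \qquad w\in B^+.
\end{equation}
The minimum is attained only at $t=q(w)$. The smallest solution $\bar T$ of
their program consists of the pairs $(w,q(w))$ for which $(w,\phi(w))$ is a
vertex of the epigraph. They prove that
\begin{equation}\label{eq:rep}
  Q=\bigcap_{(w,t)\in\bar T}\{z\in\R^d\mid w\T z\ge t\}.
\end{equation}
Since $Q$ contains a translate of $C$, it has non-empty interior. The length
of a shortest representation by halfspaces is therefore the number $F$ of
facets of $Q$.

We ask how much of \eqref{eq:rep} is needed. For $d=2$, Hamel and Kostner
discard some weights by a local test, observe that others may still be
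redundant, and give a data set with $F=N+1$
\cite[Remark~3.7, Example~4.7]{HK22}. For Tukey depth regions of data in
general position, the bound $F=O(N^{d-1})$ is known \cite{LMM}. We show that
for Gaussian data and $p\ge1/2$ the set $\bar T$ has expected size of order
$N^{d-1}$, whereas $\E F$ has order $(\log N)^{d-1}$ at the median and is
bounded at each fixed level above it. We know of no earlier determination of
$\E F$ at these levels.

The role of $p=1/2$ is easy to explain. Facets of $Q$ correspond to vertices
of the least concave majorant of $q$ on $B^+$. For standard normal data,
$q(w)$ is close to $\Phi^{-1}(p)|w|$, where $\Phi$ is the standard normal
distribution function. This limit is strictly convex on $B^+$ for $p>1/2$. For
$p=1/2$ it vanishes, and the majorant is shaped by sampling noise alone. If
$d=2$, the noise resembles a random walk, and the classical results on concave
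majorants \cite{SA,GP} suggest the order $\log N$. For $d\ge3$ it is a random
field with $d-1$ parameters, to which those arguments do not apply.

We first write the expected numbers as integrals over the weights.
Propositions~\ref{p:block} and~\ref{p:upper} then bound the probability that a
weight from $\bar T$ defines a facet. Proposition~\ref{p:asc} supplies the
many boundary points of $Q$ from which the lower bound is obtained.

An invertible affine map of the data, with its linear part applied to $C$ and
$c$, changes neither $F$ nor $\#\bar T$. So let the $x^i$ be independent and
standard normal. Put $m\coloneqq d-1$ and let $N$ be large. Unless stated
otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on
$C$, $c$ and $p$. The letter $\gamma$ denotes positive constants of this kind
which may change from line to line.

\medskip
The expression minimized in \eqref{eq:phi} is jointly convex in $(w,t)$ and
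has a unique minimizer $t$. Hence $\phi$ is affine on a short segment of $B^+$
with midpoint $w$ if and only if the data points with $w\T x=q(w)$ stay tied
along that segment. Let $G$ be a face of $C^+$ of dimension $e+1$, where
$0\le e\le m$. Almost surely, the projections of the data to $\lin G$ are in
general position. Thus a unit vector $v$ in the relative interior of $G$ is a
multiple of a weight from $\bar T$ if and only if exactly $e+1$ data points
satisfy $v\T x=q(v)$. We call such vectors \emph{candidates}. By
\eqref{eq:rep}, every \emph{facet normal}, meaning the inner unit normal of a
facet of $Q$, is a candidate.

For a candidate $v$, the number $l$ of points with $v\T x<q(v)$ lies between
$n-e$ and $n$. Apply the affine Blaschke--Petkantschin formula
\cite[Theorem~7.2.7]{SW} in $\lin G$ to the $e+1$ tied points. It shows that
the expected number of candidates in the relative interior of $G$ which have a
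property $\mathcal P$ is
\begin{equation}\label{eq:palm}
  \beta_e\binom Ne\sum_{l=n-e}^{n}\int_{G\cap S^{d-1}}
  \E\bigl[\Phi'(t)^e\,\P_{v,t,l}(\mathcal P)\bigr]\,dv .
\end{equation}
Here $\beta_e>0$ is a constant, $dv$ is spherical measure (counting measure if
$e=0$), and the expectation is over $t$, distributed as the $(l+1)$-th
smallest of $N-e$ standard normal variables. Under $\P_{v,t,l}$, there are
$e+1$ points on the hyperplane $v\T x=t$, whose distribution will not matter.
The other points form a set $Y$. They are independent and standard normal,
with $l$ of them conditioned on $v\T x<t$ and the rest on $v\T x>t$. We use
the standard facts that $\sqrt N(t-\Phi^{-1}(p))$ has bounded moments of every
order, and that a fixed deviation of $t$ from $\Phi^{-1}(p)$ has exponentially
small probability.

Triangulate $G$ into simplicial cones and order the coordinates in each. This
divides the integral in \eqref{eq:palm} into finitely many parts, in each of
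which $v$ is a positive multiple of
\[
  g^0+\lambda_1g^1+\dots+\lambda_eg^e,\qquad
  1\ge\lambda_1\ge\dots\ge\lambda_e\ge0,
\]
for fixed linearly independent $g^i\in G$, and
$dv\lesssim d\lambda_1\cdots d\lambda_e$. Call $\delta\in v^\perp$
\emph{admissible} if $v+\delta/N\in C^+$, and put
$L_j\coloneqq v^\perp\cap\lin\{v,g^1,\dots,g^j\}$. The bases
$(v,g^1,\dots,g^e)$ of $\lin G$ form a compact family. So there is a constant
$\gamma_1\in(0,1)$ such that
\begin{equation}\label{eq:adm}
  \text{every $\delta\in L_j$ with $|\delta|\le\gamma_1N\lambda_j$ is
  admissible}\qquad(1\le j\le e).
\end{equation}

We introduce local coordinates by $x=(t+h/N)v+y$, with $t=q(v)$, $h\in\R$ and
$y\in v^\perp$. For $\delta\in v^\perp$, $\tau\in\R$ and a finite set $\Pi$ of
points $(h,y)$, define
\begin{align*}
  U(\delta)&\coloneqq N\bigl(q(v+\delta/N)-q(v)\bigr),\\
  \Sigma_\Pi(\delta,\tau)&\coloneqq
  \#\{(h,y)\in\Pi\mid h+\delta\T y\le\tau\}-\#\{(h,y)\in\Pi\mid h\le0\}.
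\end{align*}
Since $U(\delta)$ is the $(n+1)$-th smallest value of $h+\delta\T y$ on the
data,
\begin{equation}\label{eq:count}
  U(\delta)\le\tau\quad\Longrightarrow\quad\Sigma_Y(\delta,\tau)\ge-d .
\end{equation}
If $v$ is a facet normal, any point $tv+\zeta$ of its facet witnesses the
event
\[
  \mathcal A:\quad\text{there is $\zeta\in v^\perp$ with
  $U(\delta)\le\zeta\T\delta$ for all admissible $\delta$.}
\]

\medskip
At the median we compare $Y$ with a Poisson process $\Pi$. In the coordinates
$x=(h/N)v+y$, its intensity $\mu$ is $N$ times the standard normal
distribution. Thus $\mu$ has density $\Phi'(h/N)$ with respect to the product
of $dh$ and the standard normal distribution of $y$. Define disjoint
\emph{shells} $H_0,H_1,\dots$ by
\[
  H_0\cup\dots\cup H_k=\{(h,y)\mid |h|\le2^k(1+|y|)\}.
\]
Then $\mu(H_k)\lesssim2^k$. For $|\delta|,|\tau|\le2^k$, only points of
$H_0\cup\dots\cup H_k$ contribute to $\Sigma(\delta,\tau)$. Writing $\Pi(Z)$
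for the number of points in $Z$, put
\[
  S_k(\delta)\coloneqq\Sigma_{\Pi\cap H_k}(\delta,0),\qquad
  \xi_k\coloneqq2^{-k/2}\sup_{Z\text{ halfspace}}
  |\Pi(Z\cap H_k)-\mu(Z\cap H_k)|.
\]
We have
\begin{equation}\label{eq:xi}
  \sup_\delta|S_k(\delta)|\le2\cdot2^{k/2}\xi_k,\qquad
  \E\exp(\xi_k)\lesssim1 .
\end{equation}
The first bound holds because $\mu$ and $H_k$ are centrally symmetric. For the
second, condition on $\nu=\Pi(H_k)$. The largest deviation of a halfspace
count from its conditional mean has expectation $O(\sqrt\nu)$, as halfspaces
have finite Vapnik--Chervonenkis dimension \cite[Section~8.3]{V}. The bounded
differences inequality then gives
\[
  \E[\exp(\xi_k)\mid\nu]\le
  \exp\bigl(O(1+2^{-k}\nu)+2^{-k/2}|\nu-\E\nu|\bigr),
\]
and $\nu$ is Poisson with mean $O(2^k)$.

The first proposition says that the field $\sum S_k$ is unlikely to be nearly
minimal at the centre of a ball. Bounding such probabilities through the
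location of an extremum is an idea of Molchan \cite{M99}. Moving boundaries
are removed by a change of measure, for Gaussian processes, in \cite{AD}.

\begin{prop}\label{p:block}
Let $0\le a<b$ be integers, $r=2^a$, $R=2^b\le N$ and
\[
  \psi(s)\coloneqq r^{1/6}s^{1/3}+R^{-1/6}s^{2/3}.
\]
Let $L\subseteq v^\perp$ be a subspace of dimension $j\ge1$, and let $M\ge1$.
Denote by $\mathcal E$ the event that
\begin{alignat*}{2}
  \textstyle\sum_{k=a+1}^bS_k(\delta)&\ge-M\psi(|\delta|)
  &\quad&\text{for all $\delta\in L$ with $r\le|\delta|\le R$},\\
  \xi_k&\le M(1+\min\{k-a,b-k\})&&\text{for all $a<k\le b$}.
\end{alignat*}
Then $\P(\mathcal E)\lesssim(r/R)^j$, with a constant that also depends on
$M$.
\end{prop}

\begin{proof}
We may assume $b\ge a+5$. For $a<k\le b$ put
\[
  \omega_k\coloneqq2^{-k/2}\psi(2^k)=2^{-(k-a)/6}+2^{-(b-k)/6},\qquad
  \eta_k\coloneqq\Lambda2^{-k/2}\omega_k,
\]
where $\Lambda$ is large in terms of $M$. Let $\Pi^+$ be an independent
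Poisson process with intensity $\eta_k\mu$ on
$H_k^+\coloneqq H_k\cap\{h>0\}$ for these $k$, and zero elsewhere.

Choose $O(1)$ unit vectors $u\in v^\perp$ such that every direction in
$v^\perp$ is within angle $\pi/6$ of one of them. The points of $H_k^+$ with
$1\le|y|\le2$ and $\angle(-y,u)\le\pi/6$ form a set of $\mu$-measure
$\gtrsim2^k$. They satisfy $h+\delta\T y\le0$ whenever
$\angle(\delta,u)\le\pi/6$ and $|\delta|\ge2^{k+2}$. The mean number of points
of $\Pi^+$ in this set is $\gtrsim\Lambda\psi(2^k)\ge\Lambda2^{k/3}$. By
Chebyshev's inequality, with probability at least $3/4$ all these counts reach
half of their means, and then
\[
  \Sigma_{\Pi^+}(\delta,0)\gtrsim\Lambda\psi(|\delta|)\qquad
  \text{for }8r\le|\delta|\le R .
\]
By Markov's inequality and \eqref{eq:xi}, each of the bounds
\[
  \sum_{k=a+1}^b\eta_k\Pi^+(H_k^+)\lesssim\Lambda^2,\qquad
  \sum_{k\le a}\sup|S_k|\lesssim\sqrt r
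\]
also holds with probability at least $3/4$. These three events are jointly
independent of $\mathcal E$. So all four occur with probability at least
$\P(\mathcal E)/4$.

Suppose that they do. As $\sqrt r\le\psi(s)$ for $s\ge r$ and $\Lambda$ is
large, the process $\tilde\Pi\coloneqq\Pi\cup\Pi^+$ satisfies
\begin{equation}\label{eq:strict}
  \Sigma_{\tilde\Pi}(\delta,0)>0\qquad
  \text{for all $\delta\in L$ with $8r\le|\delta|\le R$.}
\end{equation}
Moreover, the density of the law of $\tilde\Pi$ with respect to that of $\Pi$,
evaluated at $\tilde\Pi$, is
\[
  \prod_k(1+\eta_k)^{\tilde\Pi(H_k^+)}\exp\bigl(-\eta_k\mu(H_k^+)\bigr)
  \le\exp\Bigl(\Lambda\sum_k\omega_k\xi_k+\sum_k\eta_k\Pi^+(H_k^+)\Bigr)
  \le M',
\]
where $M'$ depends only on $M$ and $d$. Hence $\Pi$ itself has property
\eqref{eq:strict} with probability at least $\P(\mathcal E)/(4M')$.

For $\Pi$, this property says that $\Pi(\{x\mid w\T x\le0\})$ is smaller at
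$w=v$ than at every unit vector $w\in\lin(\{v\}\cup L)$ whose angle with $v$
lies in $[\arctan(8r/N),\arctan(R/N)]$. By rotation invariance, the
probability is the same if $v$ is replaced by any other unit vector of this
subspace. There are $\gtrsim(R/r)^j$ such vectors whose pairwise angles lie in
the stated interval, and their events are pairwise disjoint. So each has
probability $\lesssim(r/R)^j$.
\end{proof}

For the lower bound on $F$ we shall also need to know that $q$ rarely drops
steeply near a facet normal. For $\rho\ge1$, we measure the drop by
\[
  \kappa_\rho(v)\coloneqq\rho^{-1/2}
  \max\{-U(\delta)\mid\delta\in v^\perp,\ |\delta|\le\rho\}\ge0 .
\]

\begin{prop}\label{p:upper}
Let $p=1/2$ and $0\le\theta\le N^{1/8}$. For every non-random measurable
function $\rho$ with values in $[1,N^{3/4}]$,
\[
  \E\,\#\{\text{facet normals }v\mid\kappa_{\rho(v)}(v)\ge\theta\}
  \lesssim(1+\theta)^{-2}(\log N)^m .
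\]
\end{prop}

\begin{proof}
We show that
\begin{equation}\label{eq:local}
  \P_{v,t,l}(\mathcal A,\ \kappa_\rho(v)\ge\theta)\lesssim
  \frac{(1+Nt^2)^d}{(1+\theta)^2}\prod_{j=1}^e\frac1{1+N\lambda_j}.
\end{equation}
By \eqref{eq:palm}, the face $G$ then contributes
$O((1+\theta)^{-2}(\log N)^e)$, as required.

Let $k_0$ be the largest integer with $2^{k_0}\le\gamma_0N/(1+Nt^2)$, for a
small constant $\gamma_0$. If $k_0<0$, then \eqref{eq:local} is trivial. So
let $k_0\ge0$, which gives $|t|+1/N\lesssim2^{-k_0/2}$ and $|t|\le1$. We call
$0,\dots,k_0$ the \emph{scales} and put $H\coloneqq H_0\cup\dots\cup H_{k_0}$.

\emph{Passage to a Poisson process.} By \eqref{eq:count}, the event in
\eqref{eq:local} implies two properties of $\Sigma=\Sigma_Y$ which depend only
on $Y\cap H$.
\begin{enumerate}
\item[(a)] There is $\zeta$ such that $\Sigma(\delta,\tau)\ge-d$ whenever
  $\delta$ is admissible, $\tau\ge\zeta\T\delta$ and
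  $|\delta|,|\tau|\le2^{k_0}$.
\item[(b)] If $\rho\le2^{k_0}$, then
  $\Sigma(\delta,-\min\{\theta\sqrt\rho,2^{k_0}\})\ge-d$ for some $\delta$
  with $|\delta|\le\rho$.
\end{enumerate}
Each of the $l$ lower points of $Y$ falls into $H$ with a probability
$\beta\le1/2$. The binomial probability that $i$ of them do, divided by the
corresponding Poisson probability, equals
\[
  \P\bigl(\Poi(l(1-\beta))=l-i\bigr)\big/\P\bigl(\Poi(l)=l\bigr)\lesssim1 .
\]
The same holds for the upper points. It therefore suffices to bound the
probability of (a) and (b) for the Poisson process $\Pi'$ on $H$ with the same
intensity as $Y\cap H$.

For $h<0$, this intensity has density
\[
  \frac{l}{N\Phi(t)}\,\Phi'(t+h/N)=\Phi'(h/N)+O(|t|+1/N),
\]
and the same estimate holds for $h>0$. So we can couple $\Pi'$ with $\Pi$,
independently in different shells, such that the number $\Delta_k$ of points
of their symmetric difference in $H_k$ is Poisson with mean $O(2^{k-k_0/2})$.

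\emph{Good scales.} Let $\Xi_k$ be the least number $\ge\xi_k$ such that
$\Delta_k\le\Xi_k(2^{k/4}+2^{k-k_0/2})$ and
\begin{equation}\label{eq:slab}
  \tfrac12\mu(Z)-\Xi_k2^{k/4}\le\Pi(Z)\le2\mu(Z)+\Xi_k2^{k/4}
\end{equation}
for every intersection $Z$ of $H_k$ with a slab between parallel hyperplanes.
The $\Xi_k$ are independent, and $\P(\Xi_k>x)\lesssim\exp(-\gamma x)$
uniformly in $k$. Only \eqref{eq:slab} needs comment, and it follows by the
usual symmetrization. Suppose that $Z$ violates \eqref{eq:slab} with an
additive term $s\ge4$ in place of $\Xi_k2^{k/4}$. With probability at least
$1/2$, an independent copy $\Pi^*$ has $|\Pi^*(Z)-\mu(Z)|\le\sqrt{2\mu(Z)}$,
and then $|\Pi(Z)-\Pi^*(Z)|\gtrsim\Pi(Z)+\Pi^*(Z)+s$. Given $\Pi\cup\Pi^*$,
Hoeffding's inequality bounds the probability of the latter by
$2\exp(-\gamma s)$ for each $Z$. Slabs cut out only polynomially many subsets
of a finite set. So a violation has probability
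$\lesssim2^{O(k)}\exp(-\gamma s)$, and we take $s=x2^{k/4}$.

We can thus fix a constant $A$ such that every set $J$ of scales satisfies
\begin{equation}\label{eq:A}
  \P\Bigl(\sum_{k\in J}\Xi_k\ge\tfrac12A\,\#J\Bigr)\le2^{-(m+2)\#J}.
\end{equation}
Call a scale $a$ \emph{good} if $\Xi_k\le A(1+|k-a|)$ for all scales $k$, and
\emph{bad} otherwise. A \emph{run} is a maximal interval of bad scales. The
scales made bad by a given $k$, if any, form an interval which contains $k$
and has at most $2\Xi_k/A$ elements. Hence the event in \eqref{eq:A} occurs
whenever $J$ is a union of runs.

Let $k$ be a scale and $|\delta|,|\tau|\le2^k$. The slab between
$h+\delta\T y=0$ and $h+\delta\T y=\tau$ lies in $H_0\cup\dots\cup H_k$. Its
$\mu$-measure is between $|\tau|/6$ and $|\tau|/2$. Summing \eqref{eq:slab}
over the shells gives
\begin{equation}\label{eq:lin}
  \Sigma_{\Pi'}(\delta,\tau)\le\sum_{i\le k}S_i(\delta)
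  +\max\{\tau,\tau/12\}+2\varepsilon_k,\qquad
  \varepsilon_k\coloneqq\sum_{i\le k}\Xi_i(2^{i/4}+2^{i-k_0/2}).
\end{equation}
If $b$ is good, then $\sum_{i\le b}\sup|S_i|+\varepsilon_b\lesssim2^{b/2}$.
Consequently there is a constant $A_1\ge1$ such that
\begin{equation}\label{eq:nodrop}
  \Sigma_{\Pi'}(\delta,-A_12^{b/2})<-d\qquad
  \text{if $b$ is good, $2^b\ge A_1^2$ and $|\delta|\le2^b$.}
\end{equation}
Under (b), all integers $b$ with
\[
  \max\{\rho,A_1^2\}\le2^b\le\min\{\theta^2\rho/A_1^2,\,2^{k_0}\}
\]
are therefore bad scales. Let $\ell_0\ge0$ be the number of these integers.
Since $\theta^2\rho\le N$,
\begin{equation}\label{eq:l0}
  2^{-\ell_0}\lesssim(1+Nt^2)(1+\theta)^{-2}.
\end{equation}

\emph{Decomposition into blocks.} For $1\le j\le e$, let $k_j$ be the largest
scale with $2^{k_j}\le\gamma_1N\lambda_j$, or $0$ if there is none. Then
$k_0\ge k_1\ge\dots\ge k_e$ and
\begin{equation}\label{eq:kj}
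  2^{-k_j}\lesssim(1+Nt^2)/(1+N\lambda_j).
\end{equation}
\emph{Mark} the scales $0,k_0,\dots,k_e$ and, if $\ell_0>0$, one of the
$\ell_0$ scales above. The marks are not random. Let $\mathcal J$ be the union
of the runs that contain a mark. Under (b) we have $\#\mathcal J\ge\ell_0$.

Fix a possible value $J$ of $\mathcal J$. Split the scales outside $J$ into
maximal intervals, and cut these at the marks. This yields $O(1)$
\emph{blocks} $[a,b]$, $a<b$, with no mark strictly between $a$ and $b$. The
sets $\{a+1,\dots,b\}$ are disjoint from each other and from $J$, and they
cover all but $\#J+O(1)$ scales. On each of them the function
$j(k)\coloneqq\#\{1\le i\le e\mid k_i\ge k\}$ is constant. If $\mathcal J=J$,
both ends of every block are good, since each is next to a run or is a mark
outside $J$.

Assume (a) and $\mathcal J=J$. Consider a block with $r=2^a$,
$R=2^b\ge A_1^2$ and $j=j(b)\ge1$. By \eqref{eq:adm}, the ball of radius $R$
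in $L_j$ is admissible. By (a) and \eqref{eq:nodrop}, we have
$\zeta\T\delta>-A_1\sqrt R$ on this ball. Hence
\[
  \zeta\T\delta\le A_1|\delta|/\sqrt R\le|\delta|\qquad(\delta\in L_j).
\]
For $\delta\in L_j$ with $r\le|\delta|\le R$, apply (a) and \eqref{eq:lin}
with $\tau=A_1|\delta|/\sqrt R$ and $k=\lceil\log_2|\delta|\rceil$. We have
$\tau\le A_1\psi(|\delta|)$. As $a$ and $b$ are good,
\[
  \varepsilon_k\lesssim(1+k-a)2^{k/4}+(1+b-k)2^{k-b/2}\lesssim\psi(|\delta|),
  \qquad\sum_{i\le a}\sup|S_i|\lesssim\sqrt r\le\psi(|\delta|).
\]
Also $S_i(\delta)=0$ for $i>k$. So the event $\mathcal E$ of
Proposition~\ref{p:block} occurs for this block, with $L=L_j$ and a constant
$M$. Its second condition holds because $a$ and $b$ are good. To a block with
$R<A_1^2$ or $j=0$ we assign the sure event, whose probability is also
$\lesssim(r/R)^j$.

The events assigned to the blocks and the event in \eqref{eq:A} depend on
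disjoint sets of shells, so they are independent. Since $j(k)\le m$ and
$\sum_{k=1}^{k_0}j(k)=k_1+\dots+k_e$, we obtain
\[
  \P\bigl(\text{(a)},\ \mathcal J=J\bigr)\lesssim
  2^{-(m+2)\#J}\,2^{m\#J}\,2^{-(k_1+\dots+k_e)}
  =4^{-\#J}\,2^{-(k_1+\dots+k_e)}.
\]
There are at most $(\ell+1)^{O(1)}$ possible sets $J$ of size $\ell$. Summing
over $\ell\ge\ell_0$ bounds the probability of (a) and (b) by
$O(2^{-\ell_0-k_1-\dots-k_e})$. Now \eqref{eq:l0} and \eqref{eq:kj} give
\eqref{eq:local}.
\end{proof}

To find many facets, we subtract linear functions of many different sizes from
$q$ and maximize. Fix faces $B_0\subset\dots\subset B_m=B^+$ with
$\dim B_j=j$. Choose $c^1,\dots,c^m\in C$ with
$B_{j-1}=\{w\in B^+\mid w\T c^j=0\}$. Writing $w$ as a convex combination of
vertices shows that
\begin{equation}\label{eq:dist}
  \dist(w,B_{j-1})\lesssim w\T c^j\qquad(w\in B^+).
\end{equation}
Let $I_j$ be the set of integer powers of two between
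$N^{-1/8+(2j-2)/(16m)}$ and $N^{-1/8+(2j-1)/(16m)}$, so that
$\#I_j\asymp\log N$. For $\alpha\in I_1\times\dots\times I_m$ put
\[
  c_\alpha\coloneqq\sum_{j=1}^m\alpha_jc^j,\qquad
  f_j(\alpha)\coloneqq\max_{w\in B_j}\bigl(q(w)-w\T c_\alpha\bigr).
\]
The function maximized on $B_j$ involves only $\alpha_1,\dots,\alpha_j$. We
call $\alpha$ \emph{ascending} if
\begin{equation}\label{eq:asc}
  f_j(\alpha)\ge f_{j-1}(\alpha)+\frac1{N\alpha_j}\qquad(j=1,\dots,m).
\end{equation}

For fixed $w\in B^+$, Hoeffding's inequality shows that
$|q(w)|\le N^{-1/2}\log N$ except with probability $2\exp(-\gamma\log^2N)$.
Moreover, $q$ is Lipschitz with constant $\max_i|x^i|$. A union bound over an
$N^{-4}$-net gives
\begin{equation}\label{eq:sup}
  \max_{w\in B^+}|q(w)|\le2N^{-1/2}\log N\qquad
  \text{with probability }1-O(1/N)
\end{equation}
when $p=1/2$, the only case in which these bounds are used.

\begin{prop}\label{p:asc}
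For $p=1/2$, the expected number of ascending $\alpha$ is
$\gtrsim(\log N)^m$.
\end{prop}

\begin{proof}
Fix $j$ and a point $\bar w\in B_j\setminus B_{j-1}$. Let $\bar x^i$ be the
projection of $x^i$ to $V\coloneqq\lin B_{j-1}$, and let $\mathcal F$ be the
$\sigma$-field generated by these projections. We replace $\alpha_j$ by the
step length $s=1/(N\alpha_j^2)$. It runs through a geometric progression
$\mathcal S$ and satisfies
\[
  N^{1/(8m)}\le Ns\le N^{1/4},\qquad s\alpha_j=1/(N\alpha_j)=\sqrt{s/N}.
\]
For $u\in B_{j-1}$ let $u_s\coloneqq u+s(\bar w-u)\in B_j$. Then
$(u_s-u)\T c_\alpha\lesssim s\alpha_j$. Hence there is a constant $A_2$ with
the following property: if $u$ attains $f_{j-1}(\alpha)$, the $j$-th
inequality in \eqref{eq:asc} holds as soon as at most $n$ indices $i$ satisfy
\begin{equation}\label{eq:test}
  u_s\T x^i\le q(u)+A_2\sqrt{s/N}.
\end{equation}
Given $\mathcal F$, the events \eqref{eq:test} are independent, with
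probabilities
\[
  p_i(u,s)=\Phi\biggl(
  \frac{q(u)+A_2\sqrt{s/N}-u_s\T\bar x^i}{s\dist(\bar w,V)}\biggr).
\]
Put $D(u,s)\coloneqq(Ns)^{-1/2}\bigl(\sum_ip_i(u,s)-n\bigr)$. We claim that,
with probability $1-O(1/N)$, all $u\in B_{j-1}$ satisfy
\begin{equation}\label{eq:unif}
  \sum_{s\in\mathcal S}D(u,s)^+\lesssim\log N,\qquad
  \sum_ip_i(u,s)\bigl(1-p_i(u,s)\bigr)\gtrsim Ns\quad(s\in\mathcal S).
\end{equation}

First fix $u$. Condition on $t=q(u)$, where $|t|\le N^{-1/2}\log N$, and on
which $n$ points have $u\T x^i<t$ and which $n$ have $u\T x^i>t$. These $2n$
points are then independent. For them, let
$\chi_i(s)\coloneqq p_i(u,s)-\mathbf 1\{u\T x^i<t\}$. Their sum differs from
$\sqrt{Ns}\,D(u,s)$ by at most $1$.

Let $\pi_+$ be the standard normal measure of the set where \eqref{eq:test}
holds and $u\T x>t$. Let $\pi_-$ be that of the set where \eqref{eq:test}
fails and $u\T x<t$. Then $\pi_\pm\lesssim s$ and
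\[
  \pi_+-\pi_-=\Phi\biggl(\frac{t+A_2\sqrt{s/N}}{|u_s|}\biggr)
  -\Phi\biggl(\frac t{|u|}\biggr)=O\bigl(\sqrt{s/N}+s|t|\bigr).
\]
Both sides of the hyperplane $u\T x=t$ have measure $1/2+O(|t|)$. Therefore
$\E|\chi_i(s)|\lesssim s$ and
\[
  \sum_i\E\chi_i(s)=O\bigl(\sqrt{Ns}+Ns|t|\bigr)=O\bigl(\sqrt{Ns}\bigr).
\]
For a subset $\mathcal S'\subseteq\mathcal S$, consider the independent
variables $\sum_{s\in\mathcal S'}\chi_i(s)/\sqrt{Ns}$. They are bounded by a
constant, and their means add up to $O(\log N)$. Their variances add up to
\[
  \lesssim\sum_{s,s'\in\mathcal S}\min\{s,s'\}/\sqrt{ss'}\lesssim\log N .
\]
By Bernstein's inequality, $\sum_{s\in\mathcal S'}D(u,s)$ exceeds a large
constant times $\log N$ with probability at most $N^{-4d-2}$. There are at
most $N$ subsets $\mathcal S'$. So the first part of \eqref{eq:unif} fails for
this $u$ with probability at most $N^{-4d-1}$.

With probability $\gtrsim s$, a point has $|u\T x^i-t|\le s$ and
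$|\bar x^i|\le1$, and then $p_i(1-p_i)\gtrsim1$. By Chernoff's bound, the
second part of \eqref{eq:unif} fails with probability
$\lesssim\exp(-\gamma N^{1/(8m)})$. A union bound now gives \eqref{eq:unif} on
an $N^{-4}$-net of $B_{j-1}$. Outside an event of probability $O(1/N)$, all
$|\bar x^i|\le N$, so each $p_i(\cdot,s)$ has Lipschitz constant $O(N^2)$.
This proves the claim.

Under \eqref{eq:unif}, every $u$ has $D(u,s)^+\lesssim1$ for at least half of
the $s\in\mathcal S$. For such $s$, the Berry--Esseen theorem shows that,
given $\mathcal F$, at most $n$ of the events \eqref{eq:test} occur with
probability at least $\gamma$. Let $W_j$ count the tuples
$(\alpha_1,\dots,\alpha_j)$ that satisfy the first $j$ inequalities in
\eqref{eq:asc}, with $W_0=1$. The first $j-1$ inequalities, a maximizer $u$
for $f_{j-1}(\alpha)$, and the event \eqref{eq:unif} are all determined by
$\mathcal F$. Consequently
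\[
  \E W_j\gtrsim\log N\,\bigl(\E W_{j-1}-O((\log N)^m/N)\bigr),
\]
and the assertion follows by induction.
\end{proof}

We can now compare the length of \eqref{eq:rep} with that of a shortest
representation.

\begin{thm}
Fix $d\ge2$, a line-free polyhedral convex cone $C\subseteq\R^d$ with
non-empty interior, a nondegenerate normal distribution on $\R^d$, and
$p\in[1/2,1)$. Let $x^1,\dots,x^N$ be independent with this distribution. As
$N\to\infty$ with $Np\notin\Z$,
\[
  \E\,\#\bar T\asymp N^{d-1}\qquad\text{and}\qquad
  \E F\asymp\begin{cases}(\log N)^{d-1}&\text{if }p=1/2,\\
  1&\text{if }p>1/2.\end{cases}
\]
The constants depend on the cone, the distribution and $p$.
\end{thm}

\begin{proof}
As noted, we may assume that the distribution is standard. By \eqref{eq:palm},
a face of dimension $e+1$ carries $\asymp N^e$ candidates on average. This
gives the order of $\E\,\#\bar T$.

Let $p=1/2$. The upper bound for $\E F$ is Proposition~\ref{p:upper} with
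$\theta=0$. For the lower bound we assign a facet to each ascending $\alpha$
and show that few facets are assigned often. The point
$c_\alpha+f_m(\alpha)c$ belongs to the boundary of $Q$ and hence to a facet.
The weight $w\in B^+$ of this facet attains $f_m(\alpha)$. We assign the facet
normal $v=w/|w|$ to $\alpha$.

Assume the bound in \eqref{eq:sup}. Let $w^j$ be the point of $B_{j-1}$
nearest to $w$, and $\sigma_j\coloneqq|w-w^j|$. We have $(w^j)\T c^i=0$ for
$i\ge j$, and $\alpha_i=o(\alpha_j)$ for $i<j$. So \eqref{eq:dist} gives
$(w-w^j)\T c_\alpha\gtrsim\alpha_j\sigma_j$. With \eqref{eq:asc} we get
\begin{equation}\label{eq:drop}
  q(w)-q(w^j)\ge f_m(\alpha)-f_{j-1}(\alpha)+(w-w^j)\T c_\alpha
  \gtrsim\frac1{N\alpha_j}+\alpha_j\sigma_j .
\end{equation}
In particular $\sigma_j\lesssim N^{-3/8}\log N$. We can therefore write
$w^j=\nu(v+\delta/N)$ with $\nu=|w|+O(\sigma_j)$, $\delta\in v^\perp$ and
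$|\delta|\le A_3N\sigma_j$, for a constant $A_3$. By positive homogeneity,
\[
  q(w)-q(w^j)=-\nu U(\delta)/N+(|w|-\nu)q(v).
\]
The last term is $o(\alpha_j\sigma_j)$ by \eqref{eq:sup}. The number
$\rho_j\coloneqq\min\{N^{3/4},1+A_3N\sigma_j\}$ is a non-random function of
$v$, and here $|\delta|\le\rho_j$. As $\alpha_j\le1$, inequality
\eqref{eq:drop} yields
\[
  \kappa_{\rho_j}(v)\gtrsim\frac1{\alpha_j\sqrt{\rho_j}}+\alpha_j\sqrt{\rho_j}.
\]
Put $\kappa(v)\coloneqq\min\{N^{1/8},\max_j\kappa_{\rho_j}(v)\}$. For given
$v$, the last inequality and $\#I_j\lesssim\log N$ leave only
$O(\log(2+\kappa(v)))$ choices for each $\alpha_j$. The failure of
\eqref{eq:sup} contributes $o(1)$ to the expected number of ascending
$\alpha$. Apply Proposition~\ref{p:asc}, and then Proposition~\ref{p:upper}
with $\theta=2^i$. For every integer $i_0\ge1$ we obtain
\[
  (\log N)^m\lesssim\E\sum_{\text{facet normals }v}\log^m(2+\kappa(v))
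  \lesssim i_0^m\,\E F+(\log N)^m\sum_{i\ge i_0}i^m4^{-i},
\]
with constants independent of $i_0$. For a large constant $i_0$, the last term
can be absorbed in the left side. Thus $\E F\gtrsim(\log N)^m$.

Finally let $p>1/2$, so that $t_p\coloneqq\Phi^{-1}(p)>0$. Clearly $F\ge1$,
and faces with $e=0$ contribute $O(1)$. Let $e\ge1$. Up to an exponentially
small error, we may restrict \eqref{eq:palm} to $|t-t_p|\le\eta$, for a small
constant $\eta$. Let $u$ be the normalized projection of $g^1$ to $v^\perp$.
After decreasing $\gamma_1$, the vector $su$ is admissible for both
$s=\gamma_1N$ and $s=-\gamma_1N\lambda_1$. Define $\sigma>0$ by
$t_p+2\sigma\gamma_1=t_p(1+\gamma_1^2)^{1/2}$. On $\mathcal A$, we have
$U(su)\le\sigma s$ for the first value of $s$ if $\zeta\T u\le\sigma$, and for
the second otherwise. Then $\Sigma_Y(su,\sigma s)\ge-d$ by \eqref{eq:count}.

Now $\Sigma_Y(su,\sigma s)$ is a sum of independent variables with values in
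$\{0,\pm1\}$. Its variance is $O(|s|)$, and its mean is
\[
  N\biggl(\Phi\Bigl(\frac{t+\sigma s/N}{\sqrt{1+s^2/N^2}}\Bigr)-\Phi(t)\biggr)
  +O\bigl((\eta+1/N)|s|\bigr).
\]
For small $\eta$ this is at most $-\gamma|s|$: for the positive $s$ by the
choice of $\sigma$, and for the negative $s$ because $t>0$. Bernstein's
inequality gives $\P_{v,t,l}(\mathcal A)\lesssim\exp(-\gamma N\lambda_1)$. By
\eqref{eq:palm}, the face contributes
\[
  \lesssim N^e\int_0^1\lambda_1^{e-1}\exp(-\gamma N\lambda_1)\,d\lambda_1
  \lesssim1
\]
facets on average.
\end{proof}

The order of $\E\,\#\bar T$ is essentially the count of random $k$-sets by
B\'ar\'any and Steiger \cite{BS} and is included for comparison. The new part
of the theorem concerns $F$. At the Gaussian median, the representation
\eqref{eq:rep} can be shortened to expected length of order $(\log N)^{d-1}$,
and no representation by halfspaces, however it is obtained, has expected
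length of smaller order. This is a statement about size and gives no running
time for finding the facets. Levels $p<1/2$ and Tukey depth regions, where
$C=\{0\}$, are not covered.

The order $(\log N)^{d-1}$ also occurs for the number of vertices of the
convex hull of $N$ uniform points in a $d$-polytope \cite{BB}. There it comes
from the corners of the support. Here the distribution is smooth, and the
logarithms come from the corners of the weight polytope $B^+$, through the
factors $(1+N\lambda_j)^{-1}$ in \eqref{eq:local}. The results closest to
\eqref{eq:local} that we know are Molchan's persistence exponents for
fractional Brownian motion with multivariate time \cite{M99,M26}. They concern
a constant barrier in a dilated domain, whereas \eqref{eq:local} allows a
barrier of arbitrary slope in a domain with several length scales. The
splitting into independent shells is in the spirit of the concentric
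decomposition of Biskup and Louidor \cite{BL}.

\end{document}
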